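# The Time Complexity of Tolerant Testing of Convexity and Connectedness of Images

Claude

*Autonomous unpublished manuscript*

## Abstract

Berman, Murzabulatov and Raskhodnikova showed that the distance from a planar image to convexity can be approximated within additive error $\epsilon$ in time polynomial in $1/\epsilon$. We determine the time complexity of this problem in every higher dimension. For each fixed $d\ge 3$ it is
$$2^{\Theta(\epsilon^{-(d-2)/3})},$$
where the lower bound assumes the Gap Exponential Time Hypothesis (Gap-ETH). The same bounds hold for proper agnostic learning of convex sets under the uniform distribution. To our knowledge, the only previous method was exhaustive search over $2^{\Theta(\epsilon^{-(d-1)/2})}$ convex sets, and no superpolynomial lower bound was known. In three dimensions, $\tilde O(\epsilon^{-2})$ samples suffice, yet the running time is $2^{\Theta(\epsilon^{-1/3})}$.

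Our algorithm rests on a structural fact. After changing its volume by $O(\epsilon)$, every convex body can be split recursively along silhouettes that have short descriptions, and the resulting parts can be optimized independently. We also prove that, under Gap-ETH, approximating the distance of a planar image to connectedness requires time $2^{\Omega(1/\epsilon)}$. Hence the exponential-time algorithm of Berman et al. for this problem is optimal up to the constant in the exponent.

## 1 Introduction

Large images call for algorithms that look at only a few of their entries. This is especially true of volumetric images, such as those produced by tomography. Property testing of images was introduced by Raskhodnikova [Ras03]. Since real images contain noise, the most useful testers are *tolerant* in the sense of Parnas, Ron and Rubinfeld [PRR06]. Equivalently, they estimate, within an additive error $\epsilon$, the fraction of the image that must be recolored to obtain the property.

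Berman, Murzabulatov and Raskhodnikova [BMR22] gave such algorithms for three properties of planar images: being a half-plane, convexity and connectedness. All three read $\mathrm{poly}(1/\epsilon)$ pixels. Their central result is that the running time for convexity can be polynomial too, even though a cover of the convex sets has exponential size. For connectedness their running time is $2^{O(1/\epsilon)}$. They asked whether their algorithms are optimal.

This leaves two basic questions. Is there a fast algorithm for convexity outside the plane? Is the exponential time for connectedness necessary? The second question was raised again by Ferreira Pinto, Palit and Raskhodnikova [FPR26] in their study of gaps between query and time complexity.

**Our results.** We answer both questions with matching upper and lower bounds, shown in Table 1. The lower bounds assume Gap-ETH and apply to algorithms that make arbitrary adaptive queries. Our convexity algorithm uses only uniform samples and polynomial space. It applies to images of side $n\ge C/\epsilon$, where $C$ depends on the dimension.

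| Property | Samples | Previous time | Time upper bound | Time lower bound |
|---|---|---|---|---|
| Convexity, $d=3$ | $O(\epsilon^{-2}\log^2\frac1\epsilon)$ | $2^{O(1/\epsilon)}$ | $2^{O(\epsilon^{-1/3})}$ | $2^{\Omega(\epsilon^{-1/3})}$ |
| Convexity, $d\ge4$ | $O(\epsilon^{-(d+1)/2})$ | $2^{O(\epsilon^{-(d-1)/2})}$ | $2^{O(\epsilon^{-(d-2)/3})}$ | $2^{\Omega(\epsilon^{-(d-2)/3})}$ |
| Connectedness, $d=2$ | $O(\epsilon^{-4})$ [BMR22] | $2^{O(1/\epsilon)}$ [BMR22] | unchanged | $2^{\Omega(1/\epsilon)}$ |

*Table 1: Complexity of distance approximation (Theorems 3.1, 4.1 and 5.1). The previous time for convexity is that of searching a cover. The sample bounds for convexity follow from standard arguments.*

The bounds for convexity carry over to proper agnostic learning. Improper agnostic learning takes polynomial time in every fixed dimension: it is enough to predict the majority color in each cube of side $\Theta(\epsilon)$. So insisting on a convex hypothesis has a superpolynomial price exactly when $d\ge3$.

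Here is where the exponent $(d-2)/3$ comes from. A silhouette of a convex body splits its boundary in two, and it can be described to accuracy $\delta$ by $O(\delta^{-(d-2)/2})$ points. Taking $\delta=\epsilon$ suggests the exponent $(d-2)/2$. However, for a typical viewing direction, shaving the body to depth $\delta$ along its silhouette removes volume only $O(\delta^{3/2})$. We can therefore take $\delta=\epsilon^{2/3}$. We recurse on *normal directions* rather than on positions, which lets us handle bodies with flat parts and sharp edges. Finally, we encode each silhouette with $O(1)$ bits per point, so that no logarithm appears in the exponent. The lower bound uses the same scale: it hides a vertex cover instance in a layer of thickness $\epsilon^{2/3}$ around a paraboloid.

**Comparison to other related work.** In the plane, Eden, Glinskih and Raskhodnikova [EGR25] improved the time for convexity from $O(\epsilon^{-8})$ to $\tilde O(\epsilon^{-5})$. Work in higher dimensions has concentrated on the number of samples or queries. Harms and Yoshida [HY22] give a sample-based tolerant tester, and Chen et al. [CFSS17] obtain a proper learner in Gaussian space by searching a cover. In fixed dimension, the smallest cover has size $2^{\Theta(\epsilon^{-(d-1)/2})}$ [Bro76].

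Goldreich, Goldwasser and Ron [GGR98] observed that NP-hard graph properties are unlikely to be testable in time $\mathrm{poly}(1/\epsilon)$. For halfspaces in fixed dimension, [FPR26] proves a conditional polynomial gap between queries and time in the distribution-free setting. Exact optimization over convex sets is NP-hard for finite point sets in $\mathbb R^3$, by work of Knauer and Werner [KW11] and of Abam, Lavasani and Pankratov [ALP22]. These results do not address additive error under the uniform distribution.

We use several ideas from earlier work.

- Optimizing over a recursively defined family of reference shapes is the approach of [BMR22].
- Simplifying a solution along a random hierarchical partition goes back to Arora [Aro98].
- Our encoding uses Macbeath regions and a covering theorem of Arya, da Fonseca and Mount [AFM24].
- Placing the vertices of a graph in convex position and blocking points on its edges is the basis of [KW11, ALP22].
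- Preserving a gap through a grid embedding is the method of Marx [Mar07] and of Kisfaludi-Bak, Nederlof and Węgrzycki [KNW21].
- Our reduction for connectedness is in the spirit of the Garey–Johnson reduction for rectilinear Steiner trees [GJ77].

**Open questions.** Our hard images for convexity are at distance $\Theta(\epsilon^{2/3})$ from the property. Can error $(1+\alpha)\mathrm{OPT}+\epsilon$ be achieved in polynomial time for every constant $\alpha>0$? We also do not determine the optimal query complexity for $d\ge4$, or the time complexity when $n$ is much smaller than $1/\epsilon$.

**Organization.** Section 2 fixes notation and states the hardness assumption. Section 3 presents the algorithm and the resulting learner. Sections 4 and 5 prove the lower bounds for convexity and connectedness.

## 2 Definitions and Notation

The dimension $d$ is fixed, and all implicit constants may depend on it. We write $[n]=\{1,\dots,n\}$ and $U=[0,1]^d$. The Euclidean norm is $|\cdot|$, the unit ball is $\mathbb B$, and the operator norm is $\|\cdot\|$. For a nonempty compact set $K$, let
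$$h_K(u)=\max_{x\in K}\langle u,x\rangle,\qquad \mathrm{dep}_K(u,x)=h_K(u)-\langle u,x\rangle .$$
The *depth* $\mathrm{dep}_K(u,x)$ is affine in $x$ and nonnegative on $K$.

**Image representation.** An image is a function $M:\{0,\dots,n-1\}^d\to\{0,1\}$, with 1 for black and 0 for white. Its entries are *voxels*, or *pixels* when $d=2$. An image is *convex* if the convex hull of its black voxels contains no white voxel. It is *connected* if its black voxels induce a connected subgraph of the grid.

When discussing convexity, we identify voxel $p$ with the point $p/n\in U$ and write $\mu$ for the uniform distribution on voxels.

**Distance to a property.** The distance between two images is the fraction of voxels on which they differ. The distance to a property is the distance to the nearest image that has it. Given the input $M$ and a set $K$, let $\mathrm{err}(K)$ be the fraction of voxels that are white and in $K$, or black and outside $K$. The distance from $M$ to convexity is the minimum of $\mathrm{err}(K)$ over compact convex $K\subseteq U$.

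**Fact 2.1.** *Let $K$ be convex and $\eta\le1$. Within any region of diameter $O(1)$, the points at distance at most $\eta$ from $\partial K$ have volume $O(\eta)$. If $\eta\ge1/n$, they have $\mu$-measure $O(\eta)$. Moreover, $\mu(K\triangle K')\le \mathrm{vol}(K\triangle K')+O(1/n)$ for convex $K,K'$.*

The first statement is standard and holds in every fixed dimension. The others follow by attaching a cube of side $1/n$ to each voxel.

**Computational tasks.** An *$\epsilon$-additive distance approximation algorithm* outputs the distance to the property within $\pm\epsilon$, with probability at least $2/3$. It yields a tolerant tester for any two thresholds more than $2\epsilon$ apart. A *proper agnostic learner* for convexity outputs, with probability at least $2/3$, a convex set whose error is within $\epsilon$ of the minimum. Membership in that set must be decidable within the learner's time bound.

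**Access to the input.** A *uniform* algorithm sees independent uniformly random voxels and their colors. A general algorithm may query voxels adaptively. In running times we suppress the $\mathrm{polylog}\,n$ cost of arithmetic on coordinates.

**Hardness assumption.** Randomized Gap-ETH [Din16, MR17] concerns 3-CNF formulas with $N$ variables and $O(N)$ clauses. It asserts that randomized algorithms need time $2^{\Omega(N)}$ to distinguish satisfiable formulas from those in which every assignment violates some fixed positive fraction of the clauses.

Let $\tau(G)$ be the size of a minimum vertex cover of $G$. The linear-size reductions of Papadimitriou and Yannakakis [PY91] give the following standard consequence.

**Fact 2.2.** *Under Gap-ETH, there are constants $\Delta,\gamma,c_0>0$ such that no randomized algorithm running in time $O(2^{c_0N})$ approximates $\tau(G)$ within $\pm\gamma N$ on all $N$-vertex graphs of maximum degree at most $\Delta$.*

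## 3 Distance Approximation to the Nearest Convex Image

**Theorem 3.1.** *For every $d\ge3$ there is a constant $C$ such that, for $n\ge C/\epsilon$, convexity has a uniform $\epsilon$-additive distance approximation algorithm with running time $2^{O(\epsilon^{-(d-2)/3})}$ and space $\mathrm{poly}(1/\epsilon)$. It takes $O(\epsilon^{-2}\log^2\frac1\epsilon)$ samples if $d=3$, and $O(\epsilon^{-(d+1)/2})$ samples if $d\ge4$.*

We assume that $\epsilon=2^{-J}$ is small and $n\ge1/\epsilon$, and we achieve error $O(\epsilon)$. Rescaling $\epsilon$ then gives the theorem.

The algorithm minimizes the empirical error over a family of *reference polytopes*. To define them, we first partition the normal directions hierarchically.

**Definition 3.1 (Tilts, cells and walls).** A *tilt* is a matrix $A=I+\frac1{2d}E$, where all entries of $E$ lie in $\{0,\epsilon,2\epsilon,\dots,1\}$. There are $\mathrm{poly}(1/\epsilon)$ tilts, and each satisfies $\|A-I\|\le1/2$.

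First let $A=I$. The only *cell* of level 0 is $\Sigma=\partial[-1,1]^d$. Its children are the $2d$ facets of the cube. A cell of level $j\ge1$ is a closed $(d-1)$-dimensional cube, and its children are its $2^{d-1}$ subcubes of half the side. The *wall* $Z_Q$ of a cell $Q$ is the union of the boundaries, relative to $\Sigma$, of its children.

For a general tilt $A$, apply $A^{-\top}$ to $\Sigma$ and to all cells and walls. The *cell tree* consists of the cells of levels $0,\dots,J$.

Every $u\in\Sigma$ has length $\Theta(1)$. We need two more observations.

- **(W1)** A wall of level $j$ is a union of $O(1)$ *panels* of the form $\{u_0+2^{-j}\sum_{i=1}^{d-2}\theta_ia_i:\theta\in[0,1]^{d-2}\}$. Here $u_0,a_1,\dots,a_{d-2}$ are linearly independent vectors of length $O(1)$.
- **(W2)** All walls of level $j$ lie in the union of $O(2^j)$ hyperplanes $(Av)^\perp$. The vectors $v$ do not depend on $A$. Each has length at most $\sqrt2$ and a coordinate equal to 1.

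Indeed, before tilting, a panel is a $(d-2)$-dimensional cube of side $2^{1-j}$ with two fixed coordinates, $u_a=\pm1$ and $u_b=c$. It is orthogonal to $v=e_b\mp ce_a$, and there are $O(2^j)$ possible values of $c\in[-1,1]$.

For $0\le j\le J$, set
$$\delta_j=\epsilon^{2/3}2^{-5j/6},\qquad k_j=\Big(\frac{2^{-j}}{\delta_j}\Big)^{(d-2)/2}=\epsilon^{-(d-2)/3}\,2^{-j(d-2)/12}.$$
Then $\epsilon^{3/2}\le\delta_j\le 2^{-j}$, and
$$\sum_j2^j\delta_j^{3/2}=O(\epsilon),\qquad \sum_jk_j=O(\epsilon^{-(d-2)/3}).\tag{1}$$
The first sum will bound the error, and the second the exponent of the running time.

**Lemma 3.2 (Reference point sets).** *For every $j\le J$ there is a family $\mathcal V_j$ of at most $\epsilon^{-O(1)}2^{O(k_j)}$ nonempty finite sets of rational points with the following property. Let $K\subseteq[-1,2]^d$ be a compact convex set containing a ball of radius $\epsilon$. For every tilt and every cell $Q$ of level $j$, some $V\in\mathcal V_j$ satisfies*
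$$V\subseteq K\qquad\text{and}\qquad h_V(u)\ge h_K(u)-\delta_j|u|\quad\text{for all }u\in Z_Q .$$
*The family can be listed in $\mathrm{poly}(1/\epsilon)$ space and $\mathrm{poly}(1/\epsilon)$ time per set.*

**Definition 3.2 (Reference polytope).** For a cell $Q$ and a nonempty finite set $W$, let
$$P(Q,W)=\{x:\langle u,x\rangle\le h_W(u)\text{ for all }u\in Z_Q\}.$$
Choose a tilt. For each $j\le J$ and each cell $Q$ of level $j$, choose a set $V_Q\in\mathcal V_j$. Let $W_Q$ be the union of the sets chosen for $Q$ and its ancestors. The resulting *reference polytope* is $U\cap\bigcap_QP(Q,W_Q)$.

Each panel splits into at most $|W|$ polytopes on which $h_W$ is linear, and it suffices to impose the constraints at their vertices. Hence a reference polytope is an intersection of $\mathrm{poly}(1/\epsilon)$ halfspaces, which can be computed from the choices in polynomial time.

Let $S$ be a multiset of $s$ sampled voxels, and let $\mathrm{err}_S$ denote the error on $S$. For $X\subseteq S$, let $\omega(X)$ be the number of black samples in $X$ minus the number of white ones. If $S$ contains $s_0$ white samples, then
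$$s\cdot\mathrm{err}_S(P)=s_0+\omega(S\setminus P).\tag{2}$$

> **Algorithm 1: Distance approximation to convexity.**
> 1. Draw a multiset $S$ of $s$ uniform voxels, where $s=\epsilon^{-2}J^2$ if $d=3$ and $s=\lceil\epsilon^{-(d+1)/2}\rceil$ otherwise.
> 2. For every tilt, compute $\mathsf{Best}(\Sigma,\emptyset,S)$. Let $b$ be the smallest value.
> 3. Return $(s_0+b)/s$.
>
> **Subroutine $\mathsf{Best}(Q,W,X)$**, for a cell $Q$ of level $j$.
> 1. For every $V\in\mathcal V_j$, let $X'=X\cap P(Q,W\cup V)$ and compute $\omega(X\setminus X')+\sum_{Q'}\mathsf{Best}(Q',W\cup V,X')$. The sum is over the children $Q'$ of $Q$ and is omitted when $j=J$.
> 2. Return the smallest value computed.

Section 3.1 proves Lemma 3.2. Section 3.2 shows that every convex set is close to a reference polytope. Section 3.3 bounds the sampling error, and Section 3.4 shows that the algorithm finds the best reference polytope.

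### 3.1 Construction of the reference point sets

Writing down $k_j$ points separately would take $\Theta(k_j\log\frac1\epsilon)$ bits. We instead arrange the points in a sequence along which the local shape of $K$ changes by only a constant factor at each step. Each point is then described relative to the previous one.

For $x\in K$, the (centered) *Macbeath region* is the symmetric convex set
$$\mathrm{Mac}(x)=\{z:x+z\in K\text{ and }x-z\in K\}.$$
By convexity,
$$x\in\lambda x'+(1-\lambda)K,\quad\lambda\in[0,1]\quad\Longrightarrow\quad\lambda\,\mathrm{Mac}(x')\subseteq\mathrm{Mac}(x).\tag{3}$$
Call $x,x'\in K$ *linked* if both $x+\frac13(x-x')$ and $x'+\frac13(x'-x)$ lie in $K$. In that case (3) applies with $\lambda=1/4$, so
$$\mathrm{Mac}(x')\subseteq4\,\mathrm{Mac}(x)\qquad\text{and}\qquad x'-x\in3\,\mathrm{Mac}(x).\tag{4}$$

**Theorem 3.3 (Arya, da Fonseca and Mount [AFM24]).** *Let $D\subseteq\mathbb R^m$ be a convex body with centroid $0$, and let $0<\eta\le1$. Then $D$ can be covered by $2^{O(m)}\eta^{-(m-1)/2}$ convex bodies $z_i+E_i$ such that $E_i=-E_i$ and $z_i+2E_i\subseteq(1+\eta)D$.*

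**Claim 3.4.** *Let $K$ be as in Lemma 3.2, and let $Y$ be a panel of level $j$. There are points $x_0,\dots,x_r\in K$, with $r=O(k_j)$, such that:*

1. *consecutive points are linked;*
2. *$\mathrm{Mac}(x_0)$ contains a ball of radius $\Omega(\epsilon^2)$ about the origin;*
3. *for every $u\in Y$, some $x_i$ has $\mathrm{dep}_K(u,x_i)\le\delta_j|u|/2$.*

*Proof.* Write $\sigma=2^{-j}$ and parametrize $Y$ as in (W1).

*Projection.* Let $K'=\{x\in K:\mathrm{dep}_K(u_0,x)\le C_0\sigma\}$, where $C_0$ is a large constant. Every $u\in Y$ is within $O(\sigma)$ of $u_0$, so $K'$ contains all maximizers of $\langle u,\cdot\rangle$ over $K$. It also contains the copy of $K$ shrunk by the factor $\sigma$ toward a maximizer of $\langle u_0,\cdot\rangle$. In particular, $K'$ contains a ball of radius $\sigma\epsilon\ge\epsilon^2$.

Define a surjective affine map $\pi:\mathbb R^d\to\mathbb R^{d-1}$ by
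$$\pi(x)=\big(\langle a_1,x\rangle,\dots,\langle a_{d-2},x\rangle,\ \langle u_0,x\rangle/\sigma\big)+\text{const}.$$
Choose the constant so that $D=\pi(K')$ has centroid $0$. The body $D$ has diameter $O(1)$. For $u=u_0+\sigma\sum_i\theta_ia_i\in Y$, the function $\langle u,x\rangle-\sigma\langle(\theta,1),\pi(x)\rangle$ does not depend on $x$. Therefore
$$\mathrm{dep}_K(u,x)=\sigma\,\mathrm{dep}_D\big((\theta,1),\pi(x)\big).\tag{5}$$

*A sequence in $D$.* Let $\eta=c\,\delta_j/\sigma$ for a small constant $c>0$. By Theorem 3.3, the body $D'=D/(1+\eta)$ is covered by $O(k_j)$ symmetric bodies $z_i+E_i$ with $z_i+2E_i\subseteq D$. Discard those that miss $D'$. The remaining bodies are closed and cover a connected set, so their intersection graph is connected.

Walk around a spanning tree of this graph, starting at a body that contains $0$. List the point $0$ and then the centers of the visited bodies. Between consecutive centers, insert a common point of the two bodies. This gives a sequence $y_0=0,y_1,\dots,y_r$ with $r=O(k_j)$. Any two consecutive points $y,y'$ have the form $z_i$ and $z_i+e$, in some order, with $e\in E_i$. Hence both $y+(y-y')$ and $y'+(y'-y)$ lie in $D$.

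*Lifting.* Let $x_i$ be the midpoint of the segment $K'\cap\pi^{-1}(y_i)$. Suppose that $x$ is such a midpoint, $x'\in K'$, and $y=\pi(x)$, $y'=\pi(x')$. We show that, for $\lambda>0$,
$$y+\lambda(y-y')\in D\quad\Longrightarrow\quad x+\tfrac{\lambda}{2+\lambda}(x-x')\in K'.\tag{6}$$
Choose $p\in K'$ with $\pi(p)=y+\lambda(y-y')$. The point $q=(p+\lambda x')/(1+\lambda)$ lies in $K'$ and has $\pi(q)=y$. Since $x$ is the midpoint of its fiber, $2x-q\in K'$. Now (6) follows from the identity
$$x+\tfrac{\lambda}{2+\lambda}(x-x')=\frac{p+(1+\lambda)(2x-q)}{2+\lambda}.$$

Item 1 is (6) with $\lambda=1$.

For item 2, recall that $-D/(d-1)\subseteq D$, because the centroid of $D$ is $0$. Apply (6) with $x=x_0$, with $\lambda=1/(d-1)$, and with $x'$ the center of a ball of radius $\epsilon^2$ in $K'$. This expresses $x_0$ as a convex combination of $x'$ and a point of $K$, with weight $\Omega(1)$ on $x'$. Now use (3).

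For item 3, let $y^*$ maximize $\langle(\theta,1),\cdot\rangle$ over $D$, and measure depths in $D$ in this direction. The point $y^*/(1+\eta)\in D'$ has depth $O(\eta)$. It equals $z_i+e$ for some $i$ and some $e\in E_i$. Since $z_i+2e\in D$ has nonnegative depth, the depth of $z_i$ is at most twice that of $z_i+e$. By (5), the lift of $z_i$ has depth $O(\sigma\eta)=O(c\,\delta_j)$ in $K$. This is at most $\delta_j|u|/2$ when $c$ is small enough. ∎

*Proof of Lemma 3.2.* Fix a panel $Y$ and the points given by Claim 3.4. By item 2 and (4), every $\mathrm{Mac}(x_i)$ has nonempty interior. John's theorem gives invertible affine maps $\psi_i$ with
$$\psi_i(0)=x_i,\qquad \psi_i(\mathbb B)\subseteq x_i+\mathrm{Mac}(x_i)\subseteq\psi_i(\sqrt d\,\mathbb B).$$
Regard affine maps as $(d+1)\times(d+1)$ matrices in the usual way. By (4) and item 2, there is an integer $C_1$, depending only on $d$, such that
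$$\|\psi_i^{-1}\psi_{i\pm1}\|\le C_1,\qquad\|\psi_0\|\le C_1,\qquad\|\psi_0^{-1}\|\le C_1\epsilon^{-2}.$$

Let $\kappa=1/(3(d+1)C_1)$. We construct affine maps $\varphi_i$ satisfying
$$\|\psi_i^{-1}\varphi_i-I\|\le1/2.\tag{7}$$
Obtain $\varphi_0$ by rounding the entries of $\psi_0$ to multiples of $\kappa\epsilon^2$. Then (7) holds for $i=0$, and $\varphi_0$ belongs to a fixed set of $\epsilon^{-O(1)}$ matrices.

Given $\varphi_i$, let $g^*=\varphi_i^{-1}\psi_{i+1}$. By (7), $\|g^*\|\le2C_1$. Round its entries to multiples of $\kappa$ to obtain $g_{i+1}$, which belongs to a fixed set of $O(1)$ matrices. Put $\varphi_{i+1}=\varphi_ig_{i+1}$. Then
$$\|\psi_{i+1}^{-1}\varphi_{i+1}-I\|=\|(\psi_{i+1}^{-1}\psi_i)(\psi_i^{-1}\varphi_i)(g_{i+1}-g^*)\|\le C_1\cdot\frac32\cdot\frac1{3C_1}=\frac12 .$$

By (7), the point $\tilde x_i=\varphi_i(0)$ lies in $\psi_i(\mathbb B)\subseteq x_i+\mathrm{Mac}(x_i)$. Thus $\tilde x_i\in K$ and $2x_i-\tilde x_i\in K$. The latter implies $\mathrm{dep}_K(u,\tilde x_i)\le2\,\mathrm{dep}_K(u,x_i)$ for all $u$. By item 3, the set $\{\tilde x_0,\dots,\tilde x_r\}$ satisfies the conclusion of the lemma on $Y$.

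This set is determined by the code $(\varphi_0,g_1,\dots,g_r)$. There are $\epsilon^{-O(1)}2^{O(k_j)}$ possible codes, and each can be decoded in polynomial time. Let $\mathcal V_j$ consist of all unions of decoded sets, with one code for each of the $O(1)$ panels of a wall. ∎

### 3.2 Existence of a nearby reference polytope

**Lemma 3.5.** *For every nonempty compact convex $K_0\subseteq U$, there is a reference polytope $P$ with $\mathrm{vol}(K_0\triangle P)=O(\epsilon)$.*

Let $K=K_0+\epsilon\mathbb B$. For $w\ne0$, consider the part of $K$ near its silhouette in direction $w$:
$$\mathrm{Rim}_\delta(w)=\{x\in K:\mathrm{dep}_K(u,x)\le\delta\text{ for some unit vector }u\perp w\}.$$
This set can have volume $\Omega(\delta)$, for example when $w$ is parallel to a large facet. On average it is much smaller.

**Claim 3.6.** *Let $v$ be one of the vectors in (W2), let $\epsilon^2\le\delta\le1$, and let $A$ be a uniformly random tilt. Then $\mathbb E\,[\mathrm{vol}(\mathrm{Rim}_\delta(Av))]=O(\delta^{3/2})$.*

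*Proof.* Put $w=Av$, so that $|w|=\Theta(1)$. Call $x\in\mathrm{Rim}_\delta(w)$ *inner* if both points $x\pm\sqrt\delta\,w$ lie in $K$, and *outer* otherwise.

The projection of $\mathrm{Rim}_\delta(w)$ to $w^\perp$ lies within distance $\delta$ of the boundary of the projection of $K$. By Fact 2.1, it has $(d-1)$-dimensional volume $O(\delta)$. On each line parallel to $w$, the outer points have total length $O(\sqrt\delta)$. So the outer points have volume $O(\delta^{3/2})$ for every $A$.

All inner points belong to the set of points of $K$ within distance $\delta$ of $\partial K$. This set has volume $O(\delta)$ and does not depend on $A$. Fix a point $x$ in it, and fix a unit vector $u$ with $\mathrm{dep}_K(u,x)\le\delta$, chosen independently of $A$. If $x$ is inner, then $x\pm\sqrt\delta\,w$ both have nonnegative depth, so
$$|\langle u,Av\rangle|\le\sqrt\delta .$$
Choose indices with $|u_a|\ge1/\sqrt d$ and $v_b=1$, and condition on all entries of $A$ except $A_{ab}$. Then $\langle u,Av\rangle$ is uniform on an arithmetic progression with $1+1/\epsilon$ terms and difference $\Omega(\epsilon)$. Hence $x$ is inner with probability $O(\sqrt\delta+\epsilon)=O(\sqrt\delta)$. Integrating over $x$ proves the claim. ∎

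*Proof of Lemma 3.5.* For a given tilt, choose every $V_Q$ by applying Lemma 3.2 to $K$, and let $P$ be the resulting reference polytope. Since $V_Q\subseteq W_Q\subseteq K$, each cell $Q$ of level $j$ satisfies
$$h_K(u)-\delta_j|u|\le h_{W_Q}(u)\le h_K(u)\qquad\text{for all }u\in Z_Q.\tag{8}$$

Let $x\in P$. By (8), $\langle u,x\rangle\le h_K(u)$ on all walls. Both sides are $O(1)$-Lipschitz in $u$, and every $u\in\Sigma$ is within $O(\epsilon)$ of a wall of level $J$. Therefore $\langle u,x\rangle\le h_K(u)+O(\epsilon)$ on all of $\Sigma$. It follows that $P\subseteq K_0+O(\epsilon)\mathbb B$, so $\mathrm{vol}(P\setminus K_0)=O(\epsilon)$.

Now let $x\in K_0\setminus P$. Then $x$ violates a constraint on a wall of some level $j$. By (8) and (W2), $x\in\mathrm{Rim}_{\delta_j}(Av)$ for one of the $O(2^j)$ vectors $v$ of that level. For a random tilt, Claim 3.6 and (1) give
$$\mathbb E\,[\mathrm{vol}(K_0\setminus P)]\le\sum_jO(2^j\delta_j^{3/2})=O(\epsilon).$$
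Some tilt achieves this bound. ∎

### 3.3 Error analysis

The next bound is a classical application of Dudley's chaining method (see [Dud99]). We include the argument for the discrete distribution $\mu$.

**Lemma 3.7.** *With probability at least $2/3$, every compact convex $K\subseteq U$ satisfies $|\mathrm{err}_S(K)-\mathrm{err}(K)|=O(\epsilon)$.*

*Proof.* The empty set is handled by Hoeffding's inequality. By Bronshtein's theorem [Bro76], for each $i\ge0$ there is a family $\mathcal N_i$ of at most $e^{H_i}$ convex sets, where $H_i=\Theta(2^{i(d-1)/2})$, such that every nonempty $K$ is within Hausdorff distance $2^{-i}$ of some $K_i\in\mathcal N_i$. The set $K\triangle K_i$ then lies within distance $2^{-i}$ of $\partial K_i$. By Fact 2.1, $\mu(K_i\triangle K_{i-1})=O(2^{-i})$ for $1\le i\le J$.

Write $f=\mathrm{err}_S-\mathrm{err}$. Apply Bernstein's inequality with a union bound over all levels and all relevant sets and pairs of sets. With probability at least $0.9$, the following hold for all $K$:

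- $|f(K_0)|=O(1/\sqrt s)$;
- $|f(K_i)-f(K_{i-1})|=O\big(\sqrt{2^{-i}H_i/s}+H_i/s\big)$ for $1\le i\le J$;
- the fraction of samples within distance $\epsilon$ of $\partial K_J$ is $O(\epsilon+H_J/s)$.

Adding these bounds,
$$|f(K)|=O\Big(\epsilon+\frac{\epsilon^{-(d-1)/2}}{s}+\frac1{\sqrt s}\sum_{i=0}^J2^{i(d-3)/4}\Big).$$
By the choice of $s$, this is $O(\epsilon)$. ∎

### 3.4 Wrapping up: proof of Theorem 3.1 and corollary on agnostic learning

The subroutine $\mathsf{Best}$ treats the children of a cell independently. This is valid because different subtrees never cut off the same surviving point, whichever sets are chosen.

**Lemma 3.8.** *Fix any choices in Definition 3.2, a cell $Q$, and a point $x\in P(Q,W_Q)$. All proper descendants $R$ of $Q$ with $x\notin P(R,W_R)$ belong to the subtree of a single child of $Q$.*

*Proof.* Let
$$F=\{u:\langle u,x\rangle>h_{W_Q}(u)\}=\{u:\langle u,x-w\rangle>0\text{ for all }w\in W_Q\}.$$
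This is a convex cone that does not contain $0$. Its radial projection $F\cap\Sigma$ is therefore connected.

Since $x\in P(Q,W_Q)$, the set $F$ misses the boundary of every child of $Q$. So if $F\cap\Sigma$ meets a child, it lies in the relative interior of that child and meets no other child.

Suppose that $x\notin P(R,W_R)$. Then some $u\in Z_R\subseteq R$ has $\langle u,x\rangle>h_{W_R}(u)\ge h_{W_Q}(u)$, where we used $W_R\supseteq W_Q$. Thus $F$ meets the child whose subtree contains $R$. ∎

**Analysis of Algorithm 1.** Suppose that $W$ is the union of the sets chosen for the proper ancestors of $Q$. We claim that $\mathsf{Best}(Q,W,X)$ is the minimum, over all choices in the subtree of $Q$, of
$$\omega\Big(X\setminus\bigcap_{R\text{ in the subtree of }Q}P(R,W_R)\Big).$$
Fix $V_Q$. The removed points are those of $X\setminus X'$, together with the points of $X'$ removed by the subtrees of the children. By Lemma 3.8 these sets are disjoint, so their weights add. The choices in different subtrees are independent, and the claim follows by induction.

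By (2), the algorithm returns the minimum of $\mathrm{err}_S(P)$ over all reference polytopes $P$. Let $\mathrm{OPT}$ be the distance from $M$ to convexity. Every reference polytope is convex, so it has error at least $\mathrm{OPT}$. By Lemma 3.5 and Fact 2.1, some reference polytope has error at most $\mathrm{OPT}+O(\epsilon)$. (If the optimal set is empty, first replace it by a single point.) By Lemma 3.7, the output is $\mathrm{OPT}\pm O(\epsilon)$ with probability at least $2/3$.

**Sample and time complexity.** The number of samples is as stated. There are $\mathrm{poly}(1/\epsilon)$ tilts and cells. For a given tilt and a cell of level $j$, the loop in $\mathsf{Best}$ is executed $\prod_{i\le j}|\mathcal V_i|$ times in total. Apart from recursive calls, each execution takes polynomial time. By Lemma 3.2 and (1), the running time is
$$\mathrm{poly}(1/\epsilon)\prod_{j=0}^J\epsilon^{-O(1)}2^{O(k_j)}=2^{O(\log^2(1/\epsilon)+\epsilon^{-(d-2)/3})}=2^{O(\epsilon^{-(d-2)/3})}.$$
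The recursion has depth $J+1$, so the space is polynomial. This proves Theorem 3.1. ∎

**Corollary 3.9.** *For $d\ge3$ and $n\ge C/\epsilon$, convex images have a proper agnostic learner under the uniform distribution with the sample, time and space bounds of Theorem 3.1. It outputs a polytope with $\mathrm{poly}(1/\epsilon)$ facets.*

*Proof.* Let $\mathsf{Best}$ also return its minimizing choices, and output the corresponding reference polytope. The analysis above bounds its error by $\mathrm{OPT}+O(\epsilon)$. ∎

## 4 Hardness of Distance Approximation to the Nearest Convex Image

**Theorem 4.1.** *Assume Gap-ETH. For every $d\ge3$ there is $c>0$ such that no $\epsilon$-additive distance approximation algorithm for convexity runs in time $O(2^{c\,\epsilon^{-(d-2)/3}})$. This holds even for images of side $n=\lceil\epsilon^{-2}\rceil$ that are promised to be $O(\epsilon^{2/3})$-close to convex.*

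We draw a vertex cover instance in a $(d-1)$-dimensional grid and lift the drawing to a paraboloid. The result is a gray-level picture whose distance to convexity we can compute exactly in terms of $\tau$. We then convert it to a black-and-white image. Throughout this section, $m=d-1$.

### 4.1 Drawing the graph in a grid

To *split* a vertex $v$ is to replace it by a path $v_0,\dots,v_{2r}$ and to attach each edge of $v$ to some $v_i$ with $i$ even. Subdividing an edge twice is a special case.

**Claim 4.2.** *Splitting a vertex into a path with $2r$ edges increases $\tau$ by exactly $r$.*

*Proof.* Given a cover of the old graph, use the $r+1$ even path vertices if $v$ is in the cover, and the $r$ odd ones otherwise. Conversely, a cover of the new graph contains at least $r$ path vertices, with equality only if they are the odd ones. Remove its path vertices, and add $v$ if there were more than $r$ of them. ∎

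**Lemma 4.3.** *Given an $N$-vertex graph $G$ of maximum degree at most $\Delta$, one can compute in polynomial time a graph $H$ and the number $\tau(H)-\tau(G)$, such that:*

1. *the vertices of $H$ are integer points of $[0,L]^m$, where $L=\Theta(N^{1/(d-2)})$;*
2. *every edge of $H$ is either a unit segment, or a diagonal of a unit lattice square whose other diagonal is also an edge.*

*Proof.* Let $\ell=\lceil N^{1/(d-2)}\rceil$. Add isolated vertices so that $G$ has $\ell^{d-2}$ vertices, and regard them as tokens occupying the grid $[\ell]^{d-2}$. A *round* swaps tokens along a possibly empty matching of this grid. Alon, Chung and Graham [ACG94] show that any rearrangement of tokens on $[\ell]^k$ can be carried out in $2k\ell$ rounds, and their construction takes polynomial time.

Partition the edges of $G$ greedily into $2\Delta$ matchings. For each matching, choose a placement of the tokens in which matched vertices are grid neighbors, for example by listing them along a Hamiltonian path of the grid. Visit these placements in turn, using exactly $2(d-2)\ell$ rounds between consecutive ones. The total number $T$ of rounds is even and is $\Theta(\ell)$.

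Let $p_t(v)$ be the position of token $v$ after $t$ rounds. Replace $v$ by the path through the points $(p_t(v),t)$, for $t=0,\dots,T$. Draw each edge of $G$ at the even time at which the placement for its matching occurs. Call the result $H$.

The only edges of $H$ that are not unit segments come from swaps, and a swap creates both diagonals of a square. By Claim 4.2, $\tau(H)=\tau(G)+\ell^{d-2}T/2$. ∎

### 4.2 Lifting to a paraboloid

Write points of $\mathbb R^d$ as $(x,y)\in\mathbb R^m\times\mathbb R$, and let $t=y-|x|^2$ be the height above the paraboloid. Passing between the coordinates $(x,y)$ and $(x,t)$ preserves volume. Convexity always refers to the coordinates $(x,y)$. Let
$$\Omega=[-1,L+1]^m\times[-2,\ m(L+1)^2+2],\qquad\text{so that }\mathrm{vol}(\Omega)=\Theta(L^{d+1}).$$

**Definition 4.1 (Sites and blobs).** The *site* of a vertex $v$ of $H$ is the point with $x=v$ and $t=0$. The site of an edge $vv'$ is the midpoint of the sites of $v$ and $v'$. It has $x=(v+v')/2$ and $t=|v-v'|^2/4\in\{\frac14,\frac12\}$. Two crossing diagonals share a site, and no other edges do.

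Let $\eta=1/(100d)$. The *blob* of a site is the cube of side $2\eta$ centered at it in the coordinates $(x,t)$.

The blobs are disjoint, lie in the layer $|t|\le1$, and have volume $\beta=(2\eta)^d$. Define the gray level $\rho:\Omega\to[0,1]$ by
$$\rho=\begin{cases}1&\text{where }t>1,\\ 3/4&\text{on vertex blobs},\\ 0&\text{on edge blobs and where }t<-1,\\ 1/2&\text{elsewhere}.\end{cases}$$
For a set $K$, let
$$\mathrm{cost}(K)=\int_{\Omega\cap K}(1-\rho)+\int_{\Omega\setminus K}\rho .$$
Let $b_0=\int_\Omega\min(\rho,1-\rho)$. This number is $\Theta(L^{d-1})$ and is easily computed from $L$ and the numbers of sites. We have
$$\mathrm{cost}(K)-b_0=\int_{\Omega\cap K}(1-2\rho)^++\int_{\Omega\setminus K}(2\rho-1)^+.\tag{9}$$

**Lemma 4.4.** *The minimum of $\mathrm{cost}(K)$ over convex sets $K$ is $b_0+\frac\beta2\tau(H)$.*

*Proof.* *Lower bound.* For $(a,b)\in[-\eta,\eta]^m\times[-\eta,\eta]$, consider the affine map
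$$g_{a,b}(x,y)=\big(x+a,\ y+2\langle a,x\rangle+|a|^2+b\big).$$
In the coordinates $(x,t)$ it is the translation by $(a,b)$. So, as $(a,b)$ varies, the image of each site sweeps out its blob uniformly.

Fix a convex set $K$ and a pair $(a,b)$. Let $X$ be the set of vertices whose sites are mapped outside $K$. Let $Y$ be the set of edge sites that are mapped into $K$. Affine maps preserve midpoints, so every edge with no endpoint in $X$ has its site in $Y$. Each site serves at most two edges, and hence $|X|+2|Y|\ge\tau(H)$. By (9),
$$\mathrm{cost}(K)-b_0\ge\int\big(\tfrac12|X|+|Y|\big)\,da\,db\ge\tfrac\beta2\tau(H).$$

*Upper bound.* Let $\mathcal I$ be a maximum independent set of $H$. Consider an edge site, with coordinates $x=z$ and $t=t_z$. Its *corners* are the two or four endpoints of its edges. They are at distance $\sqrt{t_z}$ from $z$, and all other integer points are at distance at least $1$.

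The set $\mathcal I$ contains at most one endpoint of each of these edges. In the case of a square, the corners in $\mathcal I$ therefore lie on a common side. In both cases, there is a signed coordinate vector $e$ with $\langle e,v-z\rangle=\frac12$ for all corners $v\in\mathcal I$. Define
$$F_z=t+|x-z|^2-t_z+\tfrac14\langle e,x-z\rangle-\tfrac1{16}.$$
This function is affine in $(x,y)$, because $t+|x-z|^2=y-2\langle z,x\rangle+|z|^2$.

Consider a site whose $x$-coordinate is at distance $r$ from $z$. Within its blob, $x$ moves by at most $\frac1{100}$ and $t$ by at most $\frac1{300}$. So $F_z$ differs from its value at the site by at most $(1+2r)/100$. We check four cases.

- At the edge site itself, $F_z=-\frac1{16}$. So $F_z<0$ on its blob.
- At the site of a corner in $\mathcal I$, $F_z=\frac1{16}$ and $r\le1$. So $F_z>0$ on its blob.
- On the blob of a vertex that is not a corner, $r\ge1$ and $F_z\ge r^2-\frac r4-\frac9{16}-\frac{1+2r}{100}>0$.
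- Wherever $t\ge1$, we have $F_z\ge1+|x-z|^2-\frac14|x-z|-\frac9{16}>0$.

Let $K=\{t\ge-1\}\cap\bigcap_z\{F_z\ge0\}$. This set is convex. It contains the region $t\ge1$ and the blobs of $\mathcal I$. It avoids the region $t<-1$ and all edge blobs. Only the blobs of the $\tau(H)$ vertices outside $\mathcal I$ contribute to (9), and each contributes at most $\beta/2$. ∎

### 4.3 Proof of Theorem 4.1

Let $G$ be as in Fact 2.2, and construct $H$ and $\rho$. Set
$$\epsilon=\frac{\beta\gamma N}{4\,\mathrm{vol}(\Omega)}=\Theta\Big(\frac{L^{d-2}}{L^{d+1}}\Big)=\Theta(L^{-3}),\qquad n=\lceil\epsilon^{-2}\rceil .$$
Identify $\Omega$ with $U$ by translating and rescaling each axis. Color voxel $p$ black if and only if $(p_d\bmod4)<4\rho(p/n)$. The resulting image $M$ can be written down in time $\mathrm{poly}(N)$.

Group the voxels into cubical blocks of side 4. If $\rho$ is constant on a block, then exactly a $\rho$ fraction of the block is black. The discontinuities of $\rho$ lie on $O(L)$ hyperplanes and $O(1)$ paraboloids, each of which bounds a convex set.

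Let $K$ be convex. By Fact 2.1, the blocks that meet a discontinuity, meet $\partial K$, or are incomplete have total volume $O(L/n)=o(\epsilon)$. Every other block contributes equally to $\mathrm{err}(K)$ and to $\mathrm{cost}(K)/\mathrm{vol}(\Omega)$. By Lemma 4.4, the distance from $M$ to convexity is
$$\frac{b_0+\frac\beta2\tau(H)}{\mathrm{vol}(\Omega)}\pm o(\epsilon).$$
In particular, it is $\Theta(L^{-2})=\Theta(\epsilon^{2/3})$.

For large $N$, an $\epsilon$-additive estimate of this distance determines $\tau(H)$, and hence $\tau(G)$, within $2\epsilon\cdot2\,\mathrm{vol}(\Omega)/\beta=\gamma N$. Finally,
$$\epsilon^{-(d-2)/3}=\Theta(L^{d-2})=\Theta(N).$$
So for small enough $c$, an algorithm with running time $O(2^{c\,\epsilon^{-(d-2)/3}})$ would contradict Fact 2.2. ∎

**Corollary 4.5.** *Under Gap-ETH, for every $d\ge3$, proper agnostic learning of convex images under the uniform distribution requires time $2^{\Omega(\epsilon^{-(d-2)/3})}$, even with adaptive queries.*

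*Proof.* Run the learner a constant number of times with parameter $\epsilon/2$. Estimate the error of each hypothesis on $O(\epsilon^{-2})$ new samples, and return the smallest estimate. This approximates the distance to convexity within $\epsilon$. ∎

## 5 Hardness of Distance Approximation to the Nearest Connected Image

In this section $d=2$, and pixels have integer coordinates.

**Theorem 5.1.** *Assume Gap-ETH. There is $c>0$ such that no $\epsilon$-additive distance approximation algorithm for connectedness runs in time $O(2^{c/\epsilon})$.*

### 5.1 From a graph to an image

We use the crossover gadget of Garey, Johnson and Stockmeyer [GJS76, Theorem 2.7], in the form given in [vGJKM18]. It is a fixed plane graph with four terminals on its outer face. Two crossing edges with distinct endpoints can be replaced by a copy of the gadget, with each of the four endpoints joined to its own terminal. This removes the crossing and increases $\tau$ by a fixed constant.

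**Lemma 5.2.** *Given an $N$-vertex graph $G$ of maximum degree at most $\Delta$, one can compute in polynomial time a graph $G'$ of maximum degree at most 3, the number $\tau(G')-\tau(G)$, and a plane drawing of $G'$ in an $O(N)\times O(N)$ grid in which all edges are grid paths.*

*Proof.* Delete isolated vertices, and give each remaining vertex its own row. Draw the $i$th edge as a vertical segment in column $2i$, between the rows of its endpoints. Split each vertex into a path along its row. The even vertices of the path are the ends of the vertical segments, and the odd vertices lie in odd columns. All degrees are now at most 3, and crossing edges have distinct endpoints.

Replace each crossing by the gadget. Split the high-degree vertices of the gadget, attaching their edges in cyclic order to distinct even vertices. This preserves planarity and restores maximum degree 3.

The modified gadget is a fixed plane graph. Fix one drawing of it by grid paths in which the four outgoing edges leave in the four axis directions. After scaling the layout by a constant, this drawing fits at every crossing. Claim 4.2 and the gadget property determine the change in $\tau$. ∎

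Scale the drawing by 12. Subdivide each edge of $G'$ at the points at distance 4 and 8 from one of its ends, and call the resulting graph $G''$. It has no triangles, and $\tau(G'')=\tau(G')+|E(G')|$. Let $\Gamma$ be the set of pixels on the drawing. Place it in a square of side $n=\Theta(N)$, leaving a margin of 12.

**Definition 5.1.** The image $M$ has three kinds of black pixels.

- *Runs:* the pixels of $\Gamma$ that are not vertices of $G''$. They form one run for each edge of $G''$.
- *Background:* the pixels at $\ell_\infty$-distance at least 2 from $\Gamma$.
- *Stubs:* the pixels outside $\Gamma$ that are adjacent to a vertex of $G''$.

All other pixels, including the vertices of $G''$, are white.

The set $\Gamma$ is a union of sides of a grid of $12\times12$ squares. Each vertex is either a corner of this grid or at distance at least 4 from all corners. This gives the following properties.

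1. Each run is a connected component of the black pixels, and it is adjacent to both endpoints of its edge.
2. If two runs are at $\ell_1$-distance at most 2, then their edges share an endpoint.
3. The background pixels in each face of the drawing form a connected set, and every stub is adjacent to the background.
4. Every vertex has a stub, because its degree is at most 3. A subdivision vertex has one on each side of its edge.

### 5.2 Proof of Theorem 5.1

**Lemma 5.3.** *The smallest number of pixels that must be changed to make $M$ connected is between $\tau(G'')-1$ and $\tau(G'')$.*

*Proof.* Take a minimum vertex cover of $G''$ and make its pixels black. Each run is now adjacent to a black vertex, and that vertex is joined to the background by a stub. On each edge of $G'$, at least one of the two subdivision vertices is in the cover. Its stubs join the backgrounds of the faces on the two sides of the edge. The dual of a plane graph is connected, so the new image is connected.

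Conversely, suppose that changing a set $X$ of pixels makes $M$ connected. Say that a pixel *touches* a run if it belongs to the run or is adjacent to it. A run touched by no pixel of $X$ remains a connected component, so there is at most one such run.

By property 2, the edges of the runs touched by a single pixel pairwise share endpoints. Since $G''$ has no triangles, one vertex covers all of them. Taking one vertex for each pixel of $X$, and one more for the untouched run if there is one, gives a vertex cover. Hence $\tau(G'')\le|X|+1$. ∎

Set $\epsilon=\gamma N/(2n^2)=\Theta(1/N)$. For large $N$, an $\epsilon$-additive estimate of the distance from $M$ to connectedness determines $\tau(G'')$, and hence $\tau(G)$, within $\gamma N/2+1\le\gamma N$. Theorem 5.1 now follows from Fact 2.2. ∎

**Remark 5.4.** Both reductions also apply under weaker assumptions. By Dinur's quasi-linear PCP [Din07], randomized ETH implies Fact 2.2 with the time bound $2^{N/\mathrm{polylog}\,N}$. So Theorems 4.1 and 5.1 hold under randomized ETH with their exponents divided by $\mathrm{polylog}(1/\epsilon)$. By the PCP theorem, neither problem has a $\mathrm{poly}(1/\epsilon)$-time algorithm unless $\mathsf{NP}\subseteq\mathsf{BPP}$.
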